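\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\New}{\mathsf{new}}
\newcommand{\Read}{\mathsf{read}}
\newcommand{\Write}{\mathsf{write}}

\title{Multi-Agent Design in Memoryless Environments:\\
$\Theta(1/\eps)$ Bits in the Worst Case over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many agent states are needed when several agents with private
observations act in one finite environment, each with a transition kernel and a
policy of its choice. We focus on memoryless environments, where the law of the
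next state depends only on the current joint action. A single agent can then act
optimally with a fixed number of states. For several agents, $O(1/\eps)$ bits each
suffice for $\eps$-optimal team play and for $\eps$-equilibrium in normalized
discounted reward. Our main result is a matching lower bound. We construct one
fixed memoryless environment in which, for all small $\eps$ and all effective
horizons of at least $1/\eps$, each of two agents needs $\Omega(1/\eps)$ bits, that
is, $2^{\Omega(1/\eps)}$ states. This holds for $\eps$-optimality under a common
reward and for every $\eps$-equilibrium under a zero-sum reward. We also give a
fixed team problem with three steps of memory, in which actions do not affect
observations, where the least loss of $b$-bit agents over long horizons is $1/b$
up to a factor $O(\log^2 b)$.
\end{abstract}

\section{Introduction}

Autonomous systems seldom act alone. Robots share a warehouse, sensors share a
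channel, and trading programs share a market. Each sees only its own observations
and must act on a summary of them that fits in its memory.

For one agent in a partially observed Markov decision process (POMDP), the
classical summary is the belief over the hidden state. The agent-state
approach~\cite{DVZ,AIS} replaces the belief by a finite state that is updated
recursively. Small agent states are usually justified by \emph{filter stability}.
If the belief forgets its past exponentially fast, then a number of bits
logarithmic in the horizon and in $1/\eps$ gives loss at most
$\eps$~\cite{KY,GMR}. Single-agent limits on memory are studied in~\cite{KES}.

Velicheti, Bose and Ba\c{s}ar~\cite{VBB} make the update kernel of the agent state
a design variable, and they point to filter stability as the source of
near-optimality. They close by proposing to vary the number of agent states, and
to study several such agents in one environment as an alternative to methods based
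on common information. Both proposals raise the question of how many states
interacting agents need.

Compression results for several agents typically rely on shared
information~\cite{NMT,MZMB,LZ} or on decoupled dynamics~\cite{JK}. Truncated games
are analyzed under stability conditions in~\cite{SM}. Without such structure, team
planning is NEXP-complete~\cite{BGIZ}. Finite controllers are near-optimal at any
fixed discount factor~\cite{BAHZ}, but the size obtained by truncating the history
is exponential in the horizon. These results do not determine the memory needed in
a fixed environment that forgets quickly.

We determine its worst-case order for \emph{memoryless} environments, whose next
state depends only on the current joint action. This is the extreme case of filter
stability. With discount factor $\gamma$ and normalized rewards, we prove that
(i)~in every finite memoryless environment, $O(1/\eps)$ bits per agent suffice for
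$\eps$-optimal team play and for $\eps$-equilibrium (Theorem~\ref{thm:upper});
(ii)~in one fixed memoryless environment, each of two agents needs
$\Omega(1/\eps)$ bits when $\eps$ is small and $1-\gamma\le\eps$, both in a team
and in a zero-sum game (Theorem~\ref{thm:lower}), and this persists in a variant
that jumps to a fixed state with probability $1/2$ at every step
(Corollary~\ref{cor:atom}); and
(iii)~in a fixed team problem with three steps of memory and uncontrolled
observations, the least loss of $b$-bit agents lies between
$\Omega(1/(b\log^2b))$ and $O(1/b)$ when $(1-\gamma)b\log b$ is small
(Theorem~\ref{thm:passive}).
Part~(i) is a standard restart argument. The contributions are (ii) and (iii).

\section{Simple Agents in a Memoryless Environment}
\label{sec:setup}

There are finitely many agents, and all state, action and observation spaces are
finite. The state $x_1$ has a given law. At time $t\ge1$, agent $i$ observes
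$o^i_t=O^i(x_t)\in\mathcal O^i$ and chooses $a^i_t\in\mathcal A^i$. Any
observation noise is included in the state. The joint action $a_t$ yields rewards
$r^i(x_t,a_t)\in[-1,1]$ and a next state $x_{t+1}\sim P(\cdot\mid x_t,a_t)$. A
\emph{strategy} of an agent maps its own observations and past actions to a
distribution over actions. For $\gamma\in(0,1)$, the value to agent $i$ is
\[
  V^i=(1-\gamma)\,\E\sum_{t\ge1}\gamma^{t-1}r^i(x_t,a_t).
\]
A profile of strategies is an \emph{$\eps$-equilibrium} if no agent gains more
than $\eps$ by changing its strategy. In a \emph{team} all rewards coincide, and a
profile is \emph{$\eps$-optimal} if no profile has a value more than $\eps$
higher. The benchmark is thus decentralized, and only its memory is unrestricted.

As in~\cite{VBB}, a \emph{$b$-bit agent} has an internal state $s_t$ with at most
$2^b$ values. It draws $s_1$ given $o^i_1$ and then follows
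\[
  a^i_t\sim\pi(\cdot\mid s_t),\qquad
  s_{t+1}\sim f(\cdot\mid s_t,a^i_t,o^i_{t+1}).
\]
The kernel $f$ and the policy $\pi$ may be designed with full knowledge of the
environment. Our lower bounds also allow them to depend on $t$. In proving those
bounds we condition on the agents' random seeds, and so treat the agents as
deterministic.

\begin{assumption}[Memoryless environment]\label{ass:mem}
$P(\cdot\mid x,a)=P(\cdot\mid a)$ for all $x$ and $a$.
\end{assumption}

Under Assumption~\ref{ass:mem}, the belief over $x_t$ given the joint history
depends only on $(a_{t-1},o_t)$ for $t\ge2$, whatever the prior. For a single
agent this pair is an exact information state. A fixed number of states is then
optimal at every discount factor.

\section{A Generic Design with $O(1/\eps)$ Bits}

With several agents, it is enough for each to record its history and to erase it
periodically.

\begin{theorem}[Upper bound]\label{thm:upper}
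Let Assumption~\ref{ass:mem} hold, let $\eps,\gamma\in(0,1)$, and put
$M=\lceil2/\eps\rceil$. There is an $\eps$-equilibrium in which agent $i$ has at
most $2M(|\mathcal A^i||\mathcal O^i|)^M$ states. In a team, there is an
$\eps$-optimal profile of the same size.
\end{theorem}

\begin{proof}
Delete the rewards at times $M,2M,\dots$. Their total weight is
$(1-\gamma)\sum_{k\ge1}\gamma^{kM-1}\le1/M$, so every value changes by at most
$\eps/2$. Split time into the blocks $\{1,\dots,M-1\}$ and
$\{kM,\dots,kM+M-1\}$ for $k\ge1$. The state $x_{kM}$ now affects neither a reward
nor a later state. Hence all blocks after the first are copies of one finite game
with perfect recall, whose first actions are chosen without information. The first
block is another finite game with perfect recall.

Both games have equilibria in behavior strategies~\cite{Nash,Kuhn}. Let the agents
play them block by block. Each agent stores its history within the block and a
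flag for the first block, which gives the stated size. Given the history at the
start of a block, any deviation acts in that block as a strategy of the block
game, and so gains nothing. For a team, use optimal profiles of the two games and
apply the same conditioning to all agents at once. Restoring the deleted rewards
costs at most $\eps$ in either comparison.
\end{proof}

This kernel is not adapted to the environment at all. The next two sections show
that adaptation cannot improve its worst-case number of bits by more than a
constant factor.

\section{An Environment that Stores Data in Its Agents}
\label{sec:env}

We construct a two-agent environment $\mathcal E$ that runs a short program on a
linked data structure. It hands the data and its own registers to the agents in
additive shares, and it checks the shares when they are handed back.

\subsection{Keys, Tickets and Transitions}

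Let $\F$ be the field with $29$ elements. A \emph{pointer} is a triple
$k=(\alpha,\beta^1,\beta^2)\in\F^3$. The command $\New$ returns a fresh pointer,
called a \emph{key}, that is uniform subject to $\alpha\ne0$. For $m\in\F^6$
define the tag
\[
  h^i_k(m)=\beta^i+\sum_{l=1}^6m_l\,\alpha^l .
\]
The program has two further commands.
\begin{itemize}
\item $\Write(k;k',k'')$ creates a \emph{node} with key $k$ and children $k',k''$.
It draws $m^1\in\F^6$ uniformly, sets $m^2=(k',k'')-m^1$, and gives agent $i$ the
\emph{ticket} $(m^i,h^i_k(m^i))\in\F^7$.
\item $\Read(k)$ uses tickets $(\tilde m^i,\tilde h^i)$ presented by the agents.
If $\alpha=0$, it returns two zero pointers and tests nothing. Otherwise it
returns $\tilde m^1+\tilde m^2$, and it \emph{rejects} the ticket of agent $i$ if
$\tilde h^i\ne h^i_k(\tilde m^i)$.
\end{itemize}
The program is Algorithm~\ref{alg:prog}. Its five pointer registers
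$\mathtt{R},\mathtt{K},\mathtt{C},\mathtt{L},\mathtt{P}$ form a vector in
$\F^{15}$.

\begin{algorithm}[t]
\caption{The program of $\mathcal E$, one line per time step, with $\lambda=15/16$}
\label{alg:prog}
\small
\begin{tabular}{rll}
Line & Commands & Next line\\ \hline
0 & set all registers to $0$ & 1\\
1 & $\mathtt C\gets\New$; $\Write(\mathtt C;0,0)$; $\mathtt P\gets\mathtt R$;
    $\mathtt K\gets\New$; $\mathtt R\gets\mathtt K$ & 2\\
2 & $(\mathtt L,\mathtt P)\gets\Read(\mathtt P)$ & 3 or 4, w.p.\ $1/2$ each\\
3 & $k\gets\New$; $\Write(\mathtt K;\mathtt C,k)$; $\mathtt K\gets k$;
    $\mathtt C\gets\mathtt L$ & 2\\
4 & $k\gets\New$; $\Write(k;\mathtt C,\mathtt L)$; $\mathtt C\gets k$ & 5\\
5 & $\Write(\mathtt K;\mathtt C,\mathtt P)$; $\mathtt P\gets\mathtt R$ & 6\\
6 & $(\mathtt L,\mathtt P)\gets\Read(\mathtt P)$ & 6 w.p.\ $\lambda$, else 7\\
7 & $(\mathtt L,\mathtt P)\gets\Read(\mathtt L)$ & 7 or 8, w.p.\ $\lambda/2$ each, else 1\\
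8 & $(\mathtt L,\mathtt P)\gets\Read(\mathtt P)$ & 7 or 8, w.p.\ $\lambda/2$ each, else 1
\end{tabular}
\end{algorithm}

The state of $\mathcal E$ is the pair of observations
\[
  o^i=(u,z^i,\theta^i)\in\{0,\dots,8\}\times\F^{15}\times\F^7,\qquad i=1,2,
\]
each consisting of the line number, a share of the registers, and a ticket. The
initial state is zero. An action $(\tilde u^i,\tilde z^i,\tilde\theta^i)$ lies in
the same set. We call $(\tilde u^i,\tilde z^i)$ the agent's \emph{report} and
$\tilde\theta^i$ the ticket it presents.

If $\tilde u^1=\tilde u^2$, the environment executes that line on the registers
$\tilde z^1+\tilde z^2$. If $\tilde u^1\ne\tilde u^2$ or a ticket is rejected, the
next state is zero; we call this a \emph{reset}. Otherwise the next state contains
the next line number, the tickets just issued (zero if there are none), and fresh
shares of the updated registers $z$: the share $z^1$ is uniform and $z^2=z-z^1$.
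The transition uses only the joint action, so Assumption~\ref{ass:mem} holds.

The \emph{penalty} $\ell^i$ of agent $i$ is $1$ if its report is false, meaning
$(\tilde u^i,\tilde z^i)\ne(u,z^i)$. It is $1/2$ if the report is true and the
agent's ticket is rejected, and $0$ otherwise. We consider two reward structures:
\begin{equation}\label{eq:rewards}
  \text{team: } r^1=r^2=-\tfrac12(\ell^1+\ell^2),\qquad
  \text{zero-sum: } r^1=-r^2=\ell^2-\ell^1 .
\end{equation}

\subsection{The Data Structure}

Fix a time $t_0$ and follow the program from then on without resets. A
\emph{round} runs from one execution of line~1 to just before the next. Number the
rounds that start at or after $t_0$ by $1,2,\dots$, and call the keys drawn in
them, and their nodes, \emph{recent}.

We track the registers symbolically. A recent key is labelled by its own name. The
contents of the registers at $t_0$, all other keys, and the constant $0$ are
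labelled $\bot$. Reading a recent key returns the labels written under it, and
reading $\bot$ returns $(\bot,\bot)$. Each recent key is the first argument of
exactly one $\Write$, which precedes every read of it, so the labels are well
defined. They depend only on the sequence of line numbers. A \emph{read of a
recent node} always means a read whose argument carries that node's label.

After line~5, $\mathtt R$ heads a list $(T_0,T_1,\dots)$ of binary trees: reading
a list node returns its tree and the rest of the list. Before round~1, every $T_n$
is $\bot$. Line~1 creates a \emph{leaf}, which we denote by $T_{-1}$. Let $j$ be
the number of executions of line~3 in the round, so that $\Prb(j\ge n)=2^{-n}$.
Lines 1--5 replace the list by
\begin{equation}\label{eq:insert}
  T'_n=T_{n-1}\ \ (n<j),\qquad T'_j=\langle T_{j-1},T_j\rangle,\qquad
  T'_n=T_n\ \ (n>j),
\end{equation}
where $\langle\cdot,\cdot\rangle$ joins two trees under a new root. We call $j$
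the \emph{insertion index}. Lines 6--8 then make an independent \emph{query}. It
reads at most one leaf, and it reads a given leaf at depth $d$ in tree number $n$
with probability
\begin{equation}\label{eq:query}
  (1-\lambda)\lambda^n(\lambda/2)^d .
\end{equation}

The \emph{honest} strategy always reports truthfully and keeps all its tickets. It
computes labels with $t_0$ equal to the last time the line number was $0$. At a
read of a recent node it presents that node's ticket, and otherwise it presents
zero. Two honest agents are never penalized, so the optimal team value is $0$.

\section{Lower Bounds under a Memoryless Environment}

We first show that neither agent can reliably forge a ticket, and that an honest
agent cannot be exploited. We then show that a $b$-bit agent is likely to be asked
for a ticket it has forgotten within $O(b)$ steps.

\subsection{Secrecy of the Keys}

Condition on an arbitrary history up to and including $x_{t_0}$. Earlier false
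reports may have put values known to the agents in the registers. To handle this,
define the \emph{ideal run} from $t_0$ by three changes to the environment:
\begin{enumerate}
\item it uses the true $(u,z^1,z^2)$ in place of the reports;
\item it never resets;
\item at a read of a recent node, it uses the tickets issued for that node.
\end{enumerate}
At other reads it uses the presented tickets, as before. The agents apply their
strategies to the observations of the ideal run. We couple the ideal and real runs
by using the same random draws.

In the ideal run, the line numbers form the Markov chain of
Algorithm~\ref{alg:prog}, and a register labelled by a recent key contains that
key. Let $\tau^i$ be the first time in this run at which agent $i$ presents a
wrong ticket at a read of a recent node.

\begin{lemma}[Secrecy]\label{lem:secret}
Fix $i$ and condition on the line numbers of the ideal run. The register shares
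that agent $i$ receives after $t_0$, its tickets for recent nodes, and the
components $\alpha$ of the recent keys are independent and uniform. They are also
jointly independent of its other tickets. Consequently, given all observations of
agent $i$, on $\{\tau^i<\infty\}$ the ticket it presents at $\tau^i$ passes the
test with probability at most $1/4$.
\end{lemma}

\begin{proof}
Condition also on all keys drawn from $t_0$ on. Every share $z^i$ or $m^i$ is
either a fresh uniform mask, or a value determined before that mask was drawn
minus the mask. So the shares of agent $i$ are independent and uniform, and they
are independent of the keys.

The first argument of a $\Write$ is always a drawn key or the content of
$\mathtt K$ at $t_0$. Condition now on the shares of agent $i$, the non-recent
keys, and all components $\alpha$. This fixes the tickets of non-recent nodes. The
components $\beta^i$ of recent keys remain independent and uniform, and each is
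added to exactly one tag. Hence those tags are independent and uniform, which
proves the independence claims.

The observations of agent $i$ determine $\tau^i$, the node being read, its true
ticket $(m,h)$, and the presented ticket $(\tilde m,\tilde h)\ne(m,h)$. The latter
passes only if $\tilde h-h=\sum_l(\tilde m_l-m_l)\alpha^l$. This nontrivial
polynomial equation has at most $6$ solutions among the $28$ equally likely values
of $\alpha$.
\end{proof}

In the zero-sum game, an agent could corrupt a pointer so that its opponent's
correct ticket is rejected. The next lemma shows that this does not pay.

\begin{lemma}[Protection of an honest agent]\label{lem:honest}
Let agent~2 be honest, and let $\omega_1\ge\omega_2\ge\dots\ge0$ be summable. For
every strategy of agent~1,
\[
  \E\sum_t\omega_t\ell^2_t\le\tfrac12\,\E\sum_t\omega_t\ell^1_t .
\]
The same holds with the agents exchanged.
\end{lemma}

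\begin{proof}
Split time into epochs, each starting when the line number is $0$. Agent~2 is
penalized only by a rejection, which ends the epoch. So it pays at most $1/2$ per
epoch.

Condition on the history at the start $t_0$ of an epoch. Let $\tau$ be the first
time in the ideal run at which agent~1 reports falsely or presents a wrong ticket
for a recent node. After line~0, all pointers labelled $\bot$ are zero. Hence
nobody is penalized before $\tau$, and the two runs agree through the actions at
$\tau$. Condition further on agent~1's observations in the ideal run, which
determine $\tau$ and its action at $\tau$.

If the report at $\tau$ is false, agent~1 pays $\omega_\tau$ in weighted penalty,
while agent~2 pays at most $\omega_\tau/2$ in the epoch. Otherwise, by
Lemma~\ref{lem:secret}, with probability at least $3/4$ the ticket of agent~1
alone is rejected and the epoch ends. Then agent~1 pays at least $3\omega_\tau/8$
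in expectation, and agent~2 pays at most $\omega_\tau/8$. Summing over epochs
proves the claim.
\end{proof}

\subsection{The Cost of Forgetting}

To obtain the exact order $1/\eps$, the program must store $\Omega(N)$ tickets in
$O(N)$ steps and then test a uniformly chosen one within $O(N)$ further steps. It
must do so for every $N$, although it is a fixed finite program. The rule
\eqref{eq:insert} is chosen for this purpose.

\begin{lemma}[Accessible leaves]\label{lem:leaves}
Let $N$ be a sufficiently large power of two. With probability at least $0.9$ over
the insertion indices of rounds $1,\dots,2N$, there is a set $G$ of at least $N/2$
leaves from rounds $1,\dots,N$ with the following property. Given these indices,
the query of each round $N+1,\dots,2N$ reads each leaf of $G$ with probability at
least $10/N^2$.
\end{lemma}

\begin{proof}
Write $N=2^{J-7}$. Consider a leaf in tree number $n\ge0$. By \eqref{eq:insert},
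an insertion with $j<n$ does not affect it. Given $j\ge n$, there are three cases.
With probability $1/2$ it stays in tree $n$ and its depth grows by one. With
probability $1/4$ it moves to tree $n+1$ and its depth grows by one. With
probability $1/4$ it moves to tree $n+1$ at the same depth.

The depth $Y_n$ gained in tree $n$, including the move out of it, therefore has
mean $3/2$, and the $Y_n$ are independent and identically distributed. A leaf
enters tree $0$ at depth at most $1$. While its tree number is at most $J$, its
depth is at most $1+Y_0+\dots+Y_J$. By the law of large numbers, this is at most
$1.6J$ with probability tending to $1$. The leaf can pass tree $J$ by round $2N$
only if some insertion index exceeds $J$, which has probability at most
$2N\cdot2^{-J-1}=2^{-7}$.

Let $G$ consist of the leaves from rounds $1,\dots,N$ whose tree number stays at
most $J$ and whose depth stays at most $1.6J$ through round $2N$. For large $J$,
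each leaf lies outside $G$ with probability at most $1/20$. Markov's inequality
gives $\Prb(|G|\ge N/2)\ge0.9$. Since $\lambda>2^{-0.1}$, the probability
\eqref{eq:query} for a leaf of $G$ is at least $2^{-4-1.86J}$. This exceeds
$10/N^2$ for large $J$.
\end{proof}

\begin{lemma}[A penalty in every window]\label{lem:window}
There is a constant $C$ such that for every $b\ge1$ there is an integer $W\le Cb$
with the following property. If one agent is a $b$-bit agent, then for every
strategy of the other and every $t_0$, some penalty occurs in $[t_0,t_0+W)$ with
probability at least $1/3$.
\end{lemma}

\begin{proof}
Say agent~1 has $b$ bits. Let $N\ge2b$ be the least power of two to which
Lemma~\ref{lem:leaves} applies, so $N=O(b)$. Work in the ideal run from $t_0$.
Condition on the line numbers through round $N$ and on the insertion indices
through round $2N$, and suppose that $G$ exists.

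Put $p=10/N^2$. Suppose the query of round $n\in\{N+1,\dots,2N\}$ reads $v\in G$,
an event of probability $p_{n,v}\ge p$. We then \emph{mark} this query with
probability $p/p_{n,v}$, using auxiliary randomness. The queries are marked
independently, each with probability $|G|p\ge5/N$. So some query is marked with
probability at least $1-e^{-5}$. Given that this happens, the leaf of the first
marked query is uniform on $G$.

Let $S$ be the state of agent~1 at the first step of round $N+1$, and let
$\theta_v$ be its ticket for leaf $v$. By Lemma~\ref{lem:secret}, the $\theta_v$
are independent and uniform on $\F^7$. Therefore, in bits,
\[
  \sum_{v\in G}I(\theta_v;S)\le H(S)\le b\le|G| .
\]
The marks and the later observations of agent~1 are independent of $S$ and the
$\theta_v$. Once they are fixed, the ticket presented for the first marked leaf
$v$ is a function of $S$. By Fano's inequality, it equals $\theta_v$ with
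probability at most $(1+I(\theta_v;S))/\log_229^7$. The average of this bound over
$G$ is at most $1/17$. Thus $\tau^1$ occurs by the end of round $2N$ with
probability at least
\[
  0.9\,(1-e^{-5})\,\tfrac{16}{17}>0.8 .
\]

From any line, the program reaches line~1 in bounded expected time. By Markov's
inequality, there is $W=O(N)$ such that round $2N$ ends before $t_0+W$ with
probability at least $0.9$. So the event $A=\{\min(\tau^1,\tau^2)<t_0+W\}$ has
probability at least $0.7$.

By Lemma~\ref{lem:secret}, for each $i$ the probability that $\tau^i<t_0+W$ and
the ticket presented at $\tau^i$ passes is at most $\Prb(A)/4$. Hence, with
probability at least $\Prb(A)/2>1/3$, the event $A$ occurs and a wrong ticket at
time $\min(\tau^1,\tau^2)$ fails the test. The real run agrees with the ideal run
until that time or the first penalty, whichever comes first. In either case it
incurs a penalty in the window.
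\end{proof}

\subsection{Teams and Zero-Sum Games}

Lemmas~\ref{lem:honest} and~\ref{lem:window} now give the main result.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds in the fixed memoryless
environment $\mathcal E$. Let $\eps,\gamma\in(0,1)$ and
\[
  1\le b\le c\,\min\Big\{\frac1\eps,\frac1{1-\gamma}\Big\},
\]
and consider any profile in which at least one agent is a $b$-bit agent.
\begin{enumerate}
\item[\normalfont(i)] Under the team reward, the profile is not $\eps$-optimal.
\item[\normalfont(ii)] Under the zero-sum reward, it is not an $\eps$-equilibrium.
\end{enumerate}
Together with Theorem~\ref{thm:upper}, this shows that in both problems the least
sufficient memory is $\Theta(1/\eps)$ bits as $\eps\to0$, uniformly over
$\gamma\ge1-\eps$.
\end{theorem}

\begin{proof}
Take $C$ and $W$ from Lemma~\ref{lem:window}, and put $c=1/(100C)$. Then
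$\gamma^W\ge1-(1-\gamma)W\ge1/2$. Write
$L^i=(1-\gamma)\E\sum_t\gamma^{t-1}\ell^i_t$. Each window of length $W$ carries an
expected total penalty of at least $1/6$. So every profile containing a $b$-bit
agent satisfies
\begin{equation}\label{eq:total}
  L^1+L^2\ \ge\ \frac{1-\gamma}6\sum_{k\ge1}\gamma^{kW}
  \ \ge\ \frac{\gamma^W}{6W}\ \ge\ \frac1{12Cb}\ >\ 6\eps .
\end{equation}
The optimal team value is $0$, so this proves (i).

For (ii), let $(\sigma^1,\sigma^2)$ be an $\eps$-equilibrium, and let $\sigma^*$
denote the honest strategy. By Lemma~\ref{lem:honest},
$V^1(\sigma^*,\sigma^2)\ge0$. The two equilibrium conditions then give
\[
  V^1(\sigma^1,\sigma^*)\ge V^1(\sigma^1,\sigma^2)-\eps
  \ge V^1(\sigma^*,\sigma^2)-2\eps\ge-2\eps .
\]
Under $(\sigma^1,\sigma^*)$, Lemma~\ref{lem:honest} gives $L^2\le L^1/2$. If
$\sigma^1$ were a $b$-bit agent, \eqref{eq:total} would give
\[
  V^1(\sigma^1,\sigma^*)=L^2-L^1\le-\tfrac13(L^1+L^2)<-2\eps,
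\]
a contradiction. The same argument applies to agent~2.
\end{proof}

Assumption~\ref{ass:mem} lets the actions steer the state freely. The bound also
survives a regeneration that no action can prevent.

\begin{corollary}[Uniform regeneration]\label{cor:atom}
Theorem~\ref{thm:lower} holds, with a smaller $c$, for a fixed memoryless
environment that has a state $\star$ with $P(\star\mid a)=1/2$ for every $a$.
\end{corollary}

\begin{proof}
Modify $\mathcal E$ as follows. With probability $1/4$, the joint action $a$ is
\emph{executed} as in $\mathcal E$. With probability $1/4$, the next state is a
record $[a]$ of the action. With probability $1/2$, it is $\star$. In $[a]$ and in
$\star$, both agents observe the same symbol, ``pause.''

An agent pays $1/2$ for a false report in a state of $\mathcal E$. It pays $1/2$
in state $[a]$ if its report differs from its report in $a$. In every state it
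pays an additional $1/48$ if executing the current joint action would reject its
ticket. Rewards are again given by \eqref{eq:rewards}. Honest agents repeat their
actions during pauses.

All values are unchanged if we instead charge $1/6$ for every change of report
during a pause, and charge $1/12$ for rejections only when they are executed.
Condition on the execution times $t_1<t_2<\cdots$. The executed actions form a run
of $\mathcal E$ by time-dependent agents with no more memory than before. A false
executed report requires a false report or a change of report since the previous
execution. So each penalty at step $k$ of this run is matched by a charge at least
one sixth as large, made no later than $t_k$. An honest agent pays exactly one
sixth, at time $t_k$.

Lemma~\ref{lem:honest} with $\omega_k=\gamma^{t_k-1}$ now shows that an honest
agent still pays at most half of what its opponent pays.
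Lemma~\ref{lem:window}, the identity $\E t_k=4k$, and Jensen's inequality give
\[
  L^1+L^2\ge\frac{1-\gamma}{36}\sum_{k\ge1}\gamma^{4kW}.
\]
These are the two facts used in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns what agent states can represent. It therefore
applies to the bi-level design of~\cite{VBB} for every kernel family, behavioral
policy and optimizer. Its conclusions (i) and (ii) remain true if the agents also
observe their rewards: show zero rewards in the ideal run, which is compared with
the real run only up to the first penalty.

The closest antecedent of the construction is due to Feige and Shamir~\cite{FS},
who let a constant-space verifier keep an authenticated tape with two provers.
Authentication by hashing~\cite{WC}, authenticated shares~\cite{RB} and checking
of tree-structured memories~\cite{BEGKN} are also known ideas. The rule
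\eqref{eq:insert} is in the spirit of skip lists~\cite{Pugh}, and the entropy step
is the usual random-access bound~\cite{ANTV}. What is added here is a verifier
whose transitions keep no state, whose checks work from any corrupted
configuration, which cannot profitably be turned against an honest agent, and
which tests a linear amount of data at every time scale.
\end{remark}

\section{Agents that Cannot Influence Their Observations}
\label{sec:passive}

In $\mathcal E$, information returns to the environment through the actions. We
now show that nearly the same rate arises without such feedback, in a small team
problem with binary actions.

Packets $(w_t,d_t)$, $t\ge1$, are independent and uniform on
$\{0,1,2,3\}\times\F_2$. We call $w_t$ the \emph{source} and $d_t$ the \emph{bit}.
Agent~1 is active at odd times and agent~2 at even times. The active agent sees
packets $t-1$ and $t$, \emph{sorted by source if their sources differ}, and
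outputs $y_t\in\F_2$. The other agent sees a blank, and its action is ignored.
Packets and outputs at times $t\le0$ are zero. The team loses $1$ at time $t$ if
it violates one of the rules
\begin{align}
  w_t=0&\ \Longrightarrow\ y_t=y_{t-1},\label{eq:r1}\\
  w_{t-2}w_{t-1}w_t=123&\ \Longrightarrow\ y_t=y_{t-3}+d_{t-2}d_{t-1}d_t.\label{eq:r2}
\end{align}
Let $q_t$ be the probability of a violation at time $t$, and let
$L=(1-\gamma)\sum_t\gamma^{t-1}q_t$ be the loss.

This environment is not memoryless, but its state consists only of the parity of
$t$, three packets and three outputs. A single agent that receives both streams
and chooses all outputs can recover the packets in order. It has zero loss with a
fixed number of states.

Let $D^a_n$ be the $n$th bit sent by source $a$. Extend these arrays to
$n\in\mathbb Z$ by independent uniform bits. The array $D$ is independent of the
sources. For a word $w$ of sources, let $p_a=p_a(w)$ count the letter $a$, and set
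\[
  \Phi(w)=\sum_{0\le k<\min(p_1,p_2,p_3)}D^1_{p_1-k}\,D^2_{p_2-k}\,D^3_{p_3-k}.
\]
An active agent with unlimited memory can output $y_t=\Phi(w_1\cdots w_t)$, and
these outputs obey both rules. So the optimal loss is $0$.

For given deterministic agents, write $y_t=Y(w_1\cdots w_t)$, suppressing the
dependence on $D$, and put $Z=Y+\Phi$. We show that a small loss forces $Z$ to be
nearly invariant under a certain random extension of the word, and that a small
memory prevents this.

\subsection{Invariance under Balanced Extensions}

Fix $J\ge10$, and put $K=2^J$ and $\Lambda=e^{6/J}$. For $0\le j\le J$, let
$\mathcal M_j$ be the random operation that appends $2^j$ copies of $0123$ to a
word and then permutes its last $(J+4)2^j$ letters uniformly. For a uniform word
$w$ of length $t\ge JK$, define
\[
  \delta_j(t)=\Prb\big(Z(\mathcal M_jw)\ne Z(w)\big).
\]
All probabilities include the randomness of $D$.

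\begin{lemma}[Approximate invariance]\label{lem:inv}
The law of $\mathcal M_jw$ is at most $\Lambda$ times the uniform law. Moreover,
there are weights $a_s\ge0$, independent of $t$ and of the agents, such that
\[
  \delta_J(t)\le\sum_{s=1}^{4K+1}a_s\,q_{t+s},\qquad \sum_sa_s=O(J^2K).
\]
\end{lemma}

\begin{proof}
Put $k=2^j$, $l=Jk$ and $m_i=l+4k-4i$. Consider a word whose last $l+4k$ letters
have counts $n_0,\dots,n_3$. Its density with respect to the uniform law is zero
unless all $n_a\ge k$. In that case the density is
\[
  \frac{4^{4k}\,l!}{(l+4k)!}\prod_a\frac{n_a!}{(n_a-k)!}
  =\prod_{i=0}^{k-1}\frac{4^4\prod_a(n_a-i)}{m_i(m_i-1)(m_i-2)(m_i-3)} .
\]
By the AM--GM inequality, the $i$th numerator is at most $m_i^4$. Since
$m_i\ge l+4$, each factor is at most $e^{6/l}$. This proves the first claim.

Exchanging letters $s-1$ and $s$ of a word, where $s\ge2$ has the parity of its
length, does not change the observations of the last active agent. So it does not
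change $Z$. For a uniform word $w$ of length $t$, rules \eqref{eq:r1} and
\eqref{eq:r2} give
\begin{equation}\label{eq:append}
  \Prb\big(Z(w0)\ne Z(w)\big)\le4q_{t+1},\qquad
  \Prb\big(Z(w0123)\ne Z(w0)\big)\le256\,q_{t+4}.
\end{equation}

Call a set of exchanges $(s-1,s)$ with all $s$ of one parity a \emph{layer}. A
layer maps a uniform word to a uniform word. Depending on its parity, it preserves
either $Z(w)$ or $Z(w0)$. By \eqref{eq:append}, it changes $Z(w)$ with probability
at most $8q_{t+1}$. Every permutation of $n$ consecutive positions is a product of
at most $n$ layers, by odd--even transposition sorting~\cite[\S5.3.4]{Knuth}.
Hence a permutation of the last $n$ letters, chosen independently of $w$ and $D$,
changes $Z(w)$ with probability at most $8nq_{t+1}$.

The word $w0123$ has density at most $256$, so
\[
  \delta_0(t)\le4q_{t+1}+256\,q_{t+4}+2048(J+4)\,q_{t+5}.
\]
The operation $\mathcal M_{j+1}$ can be realized by applying $\mathcal M_j$ twice
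and then permuting the last $(J+4)2^{j+1}$ letters uniformly. The two intermediate
words have densities at most $\Lambda$ and $\Lambda^2$. Therefore
\[
  \delta_{j+1}(t)\le\delta_j(t)+\Lambda\,\delta_j(t+2^{j+2})
  +8\Lambda^2(J+4)2^{j+1}\,q_{t+2^{j+3}+1}.
\]
Unrolling this recursion gives the weights $a_s$. Their sum $A_j$ at level $j$
satisfies $A_0=O(J)$ and $A_{j+1}\le2\Lambda A_j+O(J2^j)$. Since $\Lambda^J=e^6$,
we obtain $A_J=O(J^22^J)$.
\end{proof}

\subsection{Memory Needed for Invariance}

The last $m$ letters of a word select one of about $m$ alignments of the three
data streams. Invariance requires the agent to have stored a separate bit for each
alignment.

\begin{lemma}[Small memory breaks invariance]\label{lem:index}
There is a constant $C_1$ such that, if both agents are $b$-bit agents with
$b\ge1$ and $K\ge C_1b$, then $\delta_J(t)\ge1/10$ for all $t\ge JK$.
\end{lemma}

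\begin{proof}
Let $w'=\mathcal M_Jw$ and $p'_a=p_a(w')=p_a(w)+K$. The event $Z(w')=Z(w)$ says
that
\begin{equation}\label{eq:success}
  Y(w')+Y(w)=\sum_{p'_1-K<n\le p'_1}D^1_n\,D^2_{n+g_2}\,D^3_{n+g_3},
  \qquad g_a=p'_a-p'_1 .
\end{equation}
Let $\psi(w')$ be its conditional probability given $w'$, with $\psi=0$ on words
that cannot occur. By Lemma~\ref{lem:inv}, $1-\delta_J(t)$ is at most $\Lambda$
times the uniform average of $\psi$.

Write $w'=w^-w^+$, where $w^+$ has the even length $m=K/512$. Fix $w^-$ and let
$w^+$ be uniform. We may assume $p_1(w^-)\ge K/2$, since otherwise $\psi=0$. Let
$\mathcal I$ consist of the $K/2$ consecutive indices ending at $p_1(w^-)$. Put
$X=(D^1_n)_{n\in\mathcal I}$, and let $D'$ be the rest of $D$. For
$g=(g_2,g_3)\in\mathbb Z^2$ define
\[
  B_g=\sum_{n\in\mathcal I}D^1_n\,D^2_{n+g_2}\,D^3_{n+g_3}.
\]

Let $S$ be the state, at the end of $w^-$, of the agent that is active at the end
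of $w'$. Since $m$ is even, its later observations involve only the packets of
$w^+$. So $Y(w')$ is a function of $(S,w^+,D')$. Also
$p_1(w)\le p_1(w^-)+m-K<\min\mathcal I$. Hence $Y(w)$ does not depend on $X$, and
the sum in \eqref{eq:success} is $B_g$ plus terms that do not depend on $X$. For
fixed $(w,w',D')$, the event \eqref{eq:success} thus says that a function of $S$
equals $B_g$.

The offset $g$ is a constant plus an $m$-step random walk with steps uniform on
$\{(0,0),(-1,-1),(1,0),(0,1)\}$. By the local limit theorem~\cite[\S7]{Spitzer},
its point probabilities $\rho_g$ are at most $C_0/m$ for an absolute constant
$C_0$. Let $Q$ be the square of half-width $4\sqrt m$ centered at its mean. Then
$|Q|\le81m$, and Chebyshev's inequality gives $\Prb(g\notin Q)\le1/16$.

We claim that the linear forms $X\mapsto B_g$, $g\in Q$, are linearly independent
with probability $1-o(1)$ over $D'$ as $K\to\infty$. Fix a nonempty
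$\Gamma\subseteq Q$, and let $g^*$ be the largest value of $g_2$ in $\Gamma$. The
coefficient of $D^1_n$ in $\sum_{g\in\Gamma}B_g$ is
\[
  e_n\,D^2_{n+g^*}+\text{terms with smaller indices of }D^2,\qquad
  e_n=\sum_{g\in\Gamma:\,g_2=g^*}D^3_{n+g_3}.
\]
Each $e_n$ involves a bit of $D^3$ that no earlier one involves, so the $e_n$ are
independent and uniform. Given $D^3$, all coefficients vanish with probability at
most $2^{-\#\{n\in\mathcal I:\,e_n=1\}}$, whose mean is $(3/4)^{K/2}$. The claim
follows from the union bound, since $2^{81K/512}(3/4)^{K/2}\to0$.

For such $D'$, the bits $B_g$, $g\in Q$, are independent and uniform. Let
$\frac12+\eta_g$ be the best probability of guessing $B_g$ from $S$. The
inequalities of Fano and Pinsker give $2\eta_g^2\le I(B_g;S)$, and so
$\sum_{g\in Q}\eta_g^2\le b$. By the Cauchy--Schwarz inequality,
$\sum_{g\in Q}\rho_g\eta_g\le\sqrt{C_0b/m}$. Altogether,
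\[
  1-\delta_J(t)\le e^{6/J}\Big(\frac12+\frac1{16}+o(1)+\sqrt{512\,C_0b/K}\Big).
\]
The right side is at most $9/10$ when $C_1$ is large enough.
\end{proof}

\begin{theorem}[Uncontrolled observations]\label{thm:passive}
There is a constant $c>0$ such that the following holds in the team problem
\eqref{eq:r1}--\eqref{eq:r2} for all $b\ge4$. For every $\gamma$, some pair of
$b$-bit agents has $L\le8/b$. If $(1-\gamma)\,b\log b\le c$, every pair of $b$-bit
agents has
\[
  L\ge\frac{c}{b\log^2b}.
\]
\end{theorem}

\begin{proof}
For the upper bound, put $n=\lfloor b/4\rfloor$. Each agent stores $p_1\bmod n$
and the last $n$ bits of each of the sources $1,2,3$, padded with zeros. This
takes $n2^{3n}\le2^b$ states. It outputs the sum of
$D^1_{p_1-k}D^2_{p_2-k}D^3_{p_3-k}$ over $0\le k<(p_1\bmod n)$, reading missing
bits as zero. Rule \eqref{eq:r1} always holds. Rule \eqref{eq:r2} can fail only
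when $p_1$ is a positive multiple of $n$, and at most once for each such value. So
there are at most $t/n$ violations by time $t$. Summation by parts gives
$L\le1/n\le8/b$.

For the lower bound, take the least $J\ge10$ with $2^J\ge C_1b$.
Lemmas~\ref{lem:inv} and~\ref{lem:index} give $\sum_sa_sq_{t+s}\ge1/10$ for every
$t\ge JK$. Multiply by $(1-\gamma)\gamma^{t+4K}$ and sum over these $t$. Since
$\gamma^{t+4K}\le\gamma^{t+s-1}$, we obtain
\[
  L\sum_sa_s\ge\tfrac1{10}\,\gamma^{(J+4)K}.
\]
Here $K=O(b)$ and $J=O(\log b)$. For small $c$ the right side is at least $1/20$,
while $\sum_sa_s=O(b\log^2b)$.
\end{proof}

\section{Conclusions}

We determined the worst-case order of the memory that interacting agents need in
finite memoryless environments over horizons of at least $1/\eps$. It is
$\Theta(1/\eps)$ bits, for teams and for equilibria, and one fixed environment
attains it. A single agent in the same class needs a constant number of bits.
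Stability of the state filter alone therefore cannot justify small agent states
once there are two agents, however their kernels are designed. For teams, nearly
the same rate occurs with three steps of memory and no influence of actions on
observations.

Several questions remain. Our transition kernels have zero entries, and we do not
know the rate for a fixed environment with strictly positive transitions. The
alphabets of $\mathcal E$ and the constants in our bounds are large, and we have
not tried to reduce them. Theorem~\ref{thm:passive} leaves a factor $\log^2b$, and
we have no zero-sum version of it. Finally, it would be useful to know how little
information sharing is enough to restore logarithmic memory.

\end{document}
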